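# Probability-Flow Distillation Beyond Small Noise: KL Comparisons at a Finite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability-Flow Distillation (PFD) replaces the Gaussian noising in Variational Score Distillation (VSD) by a deterministic flow. It is known to lower the KL divergence at least as fast as VSD when the noise horizon $\eta$ tends to zero, or when the target and the particle ensemble are both isotropic Gaussians. We replace the small-$\eta$ expansion by an exact identity and obtain a comparison at explicit horizons, in any dimension. With the standard weight, if both scores are $L$-Lipschitz and $L\eta^2\le 1/2$, the rate of PFD is at least $1-2L^2\eta^4$ times that of VSD, plus a Dirichlet energy of the PFD velocity. For Gaussian targets the factor is exactly one, and the comparison holds at every horizon for a class of ensembles that includes multimodal mixtures. Both the horizon and the loss have the optimal order. In particular, in dimension at least two, every regular target and every horizon admit a smooth ensemble whose KL divergence increases under PFD.

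## 1 Introduction

A pretrained diffusion model can guide the optimization of parameters as well as generate samples (Poole et al., 2023). VSD (Wang et al., 2023) treats this task as particle variational inference, moving an ensemble with density $q$ towards a target $p$. Let $p_s$ and $q_s$ be their convolutions with $\mathcal N(0,sI)$, and let $G_s=\nabla\log(p_s/q_s)$. VSD evaluates $G_s$ at a noisy copy of each particle. PFD, introduced by Ramanan & Rajagopalan (2026), evaluates it along the probability flow $\Phi$ of the ensemble. With a weight $\omega$ and a standard Brownian motion $W$, the particle velocities are

$$
v_{\rm VSD}(x)=\int_0^{\eta^2}\omega(s)\,\mathbb E[G_s(x+W_s)]\,ds,\qquad
v_{\rm PFD}(x)=\int_0^{\eta^2}\omega(s)\,G_s(\Phi_{0\to s}(x))\,ds. \tag{1}
$$

By the continuity equation, a velocity $v$ lowers the divergence in optimization time $\tau$ at the rate

$$
R=-\frac{d}{d\tau}D_{\rm KL}(q\,\|\,p)=\mathbb E_q\langle G_0,v\rangle. \tag{2}
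$$

The main theorem of Ramanan & Rajagopalan (2026, Theorem 5) compares the two rates at a common ensemble:

$$
R_{\rm PFD}-R_{\rm VSD}=C_\eta\Big(\mathbb E_q\|\nabla G_0\|_F^2+O(\eta^2)\Big),\qquad C_\eta=\frac12\int_0^{\eta^2}s\,\omega(s)\,ds. \tag{3}
$$

The remainder depends on $p$ and $q$ in an unspecified way, so (3) does not decide the comparison at any given horizon. At $\eta=1$, the horizon at which PFD is defined, their Proposition 6 covers pairs of isotropic Gaussians. We know of no other comparison of these rates. Zhao et al. (2026) also integrate a distillation signal along trajectories, but compare it with VSD through the gradient variance.

In this work, we prove a non-asymptotic form of (3). For the standard PFD weight, a special case is

$$
R_{\rm PFD}\ \ge\ (1-2L^2\eta^4)\,R_{\rm VSD}+\tfrac12\,\mathbb E_q\|\nabla v_{\rm PFD}\|_F^2, \tag{4}
$$

whenever both scores are $L$-Lipschitz and $L\eta^2\le1/2$. The constants involve neither the dimension nor higher derivatives. The full result, Theorem 3, needs only a one-sided condition on the ensemble, and its loss vanishes for Gaussian targets. For those targets we also give two comparisons that impose no quantitative curvature bound on the ensemble. Finally, we construct examples showing that the horizon and the loss can be improved by at most constant factors.

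## 2 Preliminaries

### 2.1 Heat flow and the probability-flow ODE

We use exact scores and the identity forward model, as in the result we extend. Noise is indexed by its variance $s\in[0,S]$, where $S=\eta^2$. We write $\mathbb E_s$ for expectation under $q_s$, and set

$$H_s=-\nabla^2\log q_s,\qquad K_s=-\nabla^2\log p_s.$$

Jacobians follow the convention $(\nabla v)_{ij}=\partial_jv_i$, and inner products of matrices are Frobenius inner products.

The probability-flow ODE (Song et al., 2021) has flow maps $\Phi_{s\to r}$ that push $q_s$ forward to $q_r$. Up to rescaling, these are the heat-flow maps of Kim & Milman (2012). A trajectory $x_s=\Phi_{0\to s}(x)$ and its Jacobian $J_s=\nabla\Phi_{0\to s}(x)$ satisfy

$$
\dot x_s=-\tfrac12\nabla\log q_s(x_s),\qquad \dot J_s=\tfrac12H_s(x_s)J_s. \tag{5}
$$

For $X\sim q$ and $Y_s=X+W_s$, differentiating the Gaussian kernel gives Tweedie's formulas,

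$$
\mathbb E[X\mid Y_s=y]=y+s\nabla\log q_s(y),\qquad \operatorname{Cov}(X\mid Y_s=y)=sI-s^2H_s(y). \tag{6}
$$

In particular, $sH_s\preceq I$.

### 2.2 Weights

A *weight* is a positive integrable function $\omega$ on $(0,S)$. It corresponds to the weight $w(t)=2t\,\omega(t^2)$ on the noise level $t=\sqrt s$. We call $\omega$ *admissible* if it is continuous on $[0,S]$, continuously differentiable on $(0,S)$, and nonincreasing. Its *decay rate* is $h=-\omega'/\omega\ge0$.

Ramanan & Rajagopalan obtain their weight by sampling the noise level uniformly. On $[0,\eta]$ this gives $w(t)=t(1-t/\eta)$, which we call the *standard weight*:

$$
\omega(s)=\frac12\Big(1-\frac{\sqrt s}{\eta}\Big),\qquad
h(s)=\frac1{2\sqrt s\,(\eta-\sqrt s)}\ \ge\ \max\Big\{\frac2{\eta^2},\frac1{2\eta\sqrt s}\Big\}. \tag{7}
$$

### 2.3 Regularity

A function is *tame* if it is smooth and each of its derivatives grows at most polynomially in space, uniformly in any time variables. A positive probability density $q$ is *regular* if it has all moments, $\log q$ is tame, and $\nabla^2\log q_s$ is bounded on $[0,S]\times\mathbb R^d$. Finite Gaussian mixtures with a common covariance are examples.

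Throughout, $p$ and $q$ are regular. This assumption justifies differentiation and integration by parts. Its implicit bounds do not enter the inequalities of Section 4.

## 3 Analysis of the gap between PFD and VSD

### 3.1 The gap has an exact formula

We introduce two fields. The first is the posterior mean of the initial score difference, and the second is the part of the PFD velocity collected after time $s$:

$$
M_s(y)=\mathbb E[G_0(X)\mid Y_s=y],\qquad V_s(y)=\int_s^S\omega(r)\,G_r(\Phi_{s\to r}(y))\,dr. \tag{8}
$$

Thus $M_0=G_0$, $V_0=v_{\rm PFD}$ and $V_S=0$.

**Proposition 1.** *For every horizon and every weight, $R_{\rm VSD}=\int_0^S\omega\,\mathbb E_s\langle M_s,G_s\rangle\,ds$, and*

$$
\begin{aligned}
R_{\rm PFD}-R_{\rm VSD}
&=\frac12\int_0^S\omega(r)\int_0^r\mathbb E_s\big\langle\nabla M_s,\nabla(G_r\circ\Phi_{s\to r})\big\rangle\,ds\,dr\\
&=\frac12\int_0^S\mathbb E_s\langle\nabla M_s,\nabla V_s\rangle\,ds.
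\end{aligned}\tag{9}
$$

The expectation in the first line is smooth in $(s,r)$ and equals $\mathbb E_q\|\nabla G_0\|_F^2+O(r)$. Proposition 1 therefore contains the expansion (3), for every weight.

### 3.2 The gap as a Dirichlet energy

To find the sign of (9), we use the fact that $-\omega G_s$ is the derivative of $V_s$ along the flow. If $M_s$ is a multiple of $G_s$, the integrand pairs $\nabla V_s$ with its own derivative, and we can integrate by parts in $s$. Testing a parabolic equation against a backward time integral in this way goes back to Oleinik's uniqueness argument for the porous medium equation (see Vázquez, 2007).

Fix a symmetric matrix $\Lambda\succeq0$, to be thought of as an approximate precision matrix of the target, and define

$$
A_s=I+s\Lambda,\qquad \Lambda_s=\Lambda A_s^{-1},\qquad Z_s=A_s^{1/2}\nabla V_s,\qquad N_s=A_s^{-1/2}(M_s-A_sG_s). \tag{10}
$$

**Proposition 2.** *For every horizon and every admissible weight,*

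$$
\begin{aligned}
R_{\rm PFD}-R_{\rm VSD}={}&\frac{\mathbb E_q\|\nabla v_{\rm PFD}\|_F^2}{4\omega(0)}
+\int_0^S\frac{\mathbb E_s\big[h\|Z_s\|_F^2+\langle\Lambda_sZ_s,Z_s\rangle-\langle Z_sH_s,Z_s\rangle\big]}{4\omega}\,ds\\
&+\frac12\int_0^S\mathbb E_s\langle\nabla N_s,Z_s\rangle\,ds.
\end{aligned}\tag{11}
$$

*If $p$ is Gaussian with precision matrix $\Lambda$, then $N_s\equiv0$ for every ensemble.*

In the second term, the curvature $H_s$ of the ensemble competes with the decay of the weight and the curvature of the target. The last term accounts for the departure of the target from a Gaussian.

## 4 Comparison with VSD at a finite horizon

### 4.1 A dimension-free inequality

**Theorem 3.** *Let $\omega$ be admissible, let $\Lambda\succeq\lambda I$, and let $\lambda,\delta,b,\ell\ge0$ and $\kappa>0$. Assume the following.*

- **(T)** *The target satisfies $\|\nabla^2\log p+\Lambda\|_{\rm op}\le\delta$ everywhere, and $\delta\eta^2\le1/2$.*
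- **(E)** *The ensemble satisfies $-\log q=U+\psi$ for $C^2$ functions with $\nabla^2U\preceq(\lambda+b)I$ and $|\nabla\psi|\le\ell$.*
- **(W)** *The weight satisfies $h(s)\ge b+\ell/\sqrt s+\kappa$ on $(0,S)$.*

*Then, in every dimension,*

$$
R_{\rm PFD}\ \ge\ \Big(1-\frac{2\delta^2\eta^2}{\kappa}\Big)R_{\rm VSD}+\frac{\mathbb E_q\|\nabla v_{\rm PFD}\|_F^2}{4\omega(0)}. \tag{12}
$$

*If $\delta=0$, one may also take $\kappa=0$, with the factor in front of $R_{\rm VSD}$ equal to one. Moreover, (T) implies, without (E) or (W), that $R_{\rm VSD}\ge\frac12\int_0^S\omega\,\mathbb E_s|G_s|^2ds$, which is positive unless $q=p$.*

Neither density has to be log-concave. For the standard weight, (7) gives $b+\ell/\sqrt s\le\frac12(b\eta^2+4\ell\eta)\,h(s)$. Taking $\kappa=\eta^{-2}$ or $\kappa=0$ yields the following.

**Corollary 4.** *Take the standard weight and assume (T) and (E). If $b\eta^2+4\ell\eta\le1$, then*

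$$
R_{\rm PFD}\ge(1-2\delta^2\eta^4)\,R_{\rm VSD}+\tfrac12\mathbb E_q\|\nabla v_{\rm PFD}\|_F^2. \tag{13}
$$

*In particular, PFD strictly decreases the KL divergence unless $q=p$. If $p$ is Gaussian with precision matrix $\Lambda$ and $b\eta^2+4\ell\eta\le2$, then*

$$
R_{\rm PFD}\ge R_{\rm VSD}+\tfrac12\mathbb E_q\|\nabla v_{\rm PFD}\|_F^2. \tag{14}
$$

**Special cases.** (i) The choice $\Lambda=0$, $\delta=b=L$ and $\ell=0$ gives (4).

(ii) Let $p=\mathcal N(\mu,\rho^2I)$, and let $q$ be any finite mixture of Gaussians with covariance $\sigma^2I$. By (6), $-\nabla^2\log q\preceq\sigma^{-2}I$. Hence (14) holds whenever $\sigma^{-2}\le\rho^{-2}+2\eta^{-2}$, regardless of the number and positions of the components. If $\sigma\ge\rho$, it holds at every horizon.

(iii) For the same target, (14) holds whenever $G_0$ stays within $1/(2\eta)$ of a constant vector, however large its derivatives are.

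**Comparison with the expansion.** Restrict $w(t)=t(1-t)$ to $[0,\eta]$ and let $\eta\to0$ with $p,q$ fixed. Then $h\ge1/(2\eta)$, so Theorem 3 applies with $\kappa$ of order $1/\eta$, and the loss in (12) is $O(\eta^5)$. The last term of (12) is $C_\eta(\mathbb E_q\|\nabla G_0\|_F^2+o(1))$, with $C_\eta\sim\eta^4/8$. It reproduces the leading term of (3), so the coefficient $1/(4\omega(0))$ is optimal.

### 4.2 Gaussian targets without a curvature bound

Condition (E) can be dropped when the matrices $H_s(x_s)$, $0\le s\le S$, commute along each trajectory. We call such an ensemble *commuting*. The same condition arises when heat-flow maps are compared with optimal transport (Kim & Milman, 2012; Tanana, 2021). It holds for every ensemble on the line, for every Gaussian, and for products of one-dimensional or spherically symmetric factors.

**Theorem 5.** *Let $p=\mathcal N(\mu,\rho^2I)$, let $q$ be commuting, and suppose that $\omega(s)\sqrt{\rho^2+s}$ is nonincreasing. Then $R_{\rm PFD}\ge R_{\rm VSD}$, with equality exactly when $q$ is a translate of $p$. For the standard weight, the condition on $\omega$ is $\eta^2\le8\rho^2$.*

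For the one-dimensional test target $\mathcal N(2,0.5^2)$ of Ramanan & Rajagopalan, this proves the comparison at $\eta=1$ for every regular ensemble.

A comparison of the speeds needs neither (E) nor commutation.

**Proposition 6.** *Take the standard weight and any Gaussian target. In every dimension, at every horizon and for every ensemble,*

$$\mathbb E_q|v_{\rm PFD}|^2\ge\mathbb E_q|v_{\rm VSD}|^2.$$

*Moreover, $v_{\rm PFD}\equiv0$ only if $q=p$.*

## 5 Counterexamples

### 5.1 PFD can increase the KL divergence

Non-commuting Hessians prevent heat-flow maps from being optimal transport maps (Tanana, 2021; Lavenant & Santambrogio, 2022). We show that they can also reverse the sign of the PFD rate.

**Theorem 7.** *Let $d\ge2$. Fix any horizon, admissible weight, regular target $p$, open ball, and number $T>0$. There is a regular ensemble $q$, with $q/p$ constant outside the ball, such that $R_{\rm PFD}<-T$.*

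For a Gaussian target, VSD strictly decreases the divergence at this ensemble, by the last statement of Theorem 3. The construction uses iterated laminates, a device from homogenization (see Milton, 2002). Two layers of oscillation put a product of two non-commuting stretches into the Jacobian of the flow. Its quadratic form is negative in some direction, and a third layer concentrates the score difference in that direction.

To see that the horizon has the right order, apply the theorem to $p=\mathcal N(0,I_2)$ with the standard weight and $\eta=1$. Let $L_0$ bound $|\nabla\log(q/p)|$ and the Lipschitz constants of both scores. Appending standard Gaussian coordinates to both densities leaves the rates unchanged, as does dilating space and the horizon by the same factor. For every $d\ge2$ and every $\eta$, we thus obtain a pair with $L_0\eta^{-2}$-Lipschitz scores, $|G_0|\le L_0/\eta$, and

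$$R_{\rm PFD}<0<R_{\rm VSD}.$$

The restrictions on $L\eta^2$ in (4), and on $b\eta^2$ and $\ell\eta$ in Corollary 4, are therefore optimal up to absolute constants.

### 5.2 The loss for non-Gaussian targets is necessary

**Proposition 8.** *Fix any horizon and weight. There are $a\in(0,1)$ and $c>0$ such that, for all small $\delta>0$, the densities*

$$
p(x)\propto e^{-(x-1)^2/2+\delta\sin x},\qquad q(x)\propto e^{-x^2/2+a\delta\sin x}
$$

*on $\mathbb R$ satisfy $R_{\rm VSD}>0$ and $R_{\rm PFD}\le(1-c\delta^2)R_{\rm VSD}$.*

At $\eta=1$, this pair satisfies the hypotheses of (13) with $\Lambda=\lambda=1$, $b=\delta$ and $\ell=0$. By dilation, the order $\delta^2\eta^4$ of the loss is optimal. Since the horizon in the proposition can be arbitrarily small, no threshold depending only on Lipschitz constants can guarantee $R_{\rm PFD}\ge R_{\rm VSD}$, even for strongly log-concave densities on the line.

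## 6 Conclusion

An exact energy identity turns the small-noise comparison of PFD and VSD into a dimension-free inequality at a finite horizon. For Gaussian targets, PFD keeps its advantage when the curvature of the ensemble is controlled from one side. For other targets it can lose a fraction of order $\delta^2\eta^4$ of the VSD rate, and no more. Without control of the ensemble, it can increase the divergence in any dimension above one. Like the theorem they extend, these results compare rates at a common ensemble. Whether the PFD dynamics preserve condition (E), and whether they converge globally in dimension at least two, are not settled here.

## A Proof of Proposition 1

**Lemma 1.** *Let $q$ be regular and $f$ tame. Then $q$ is bounded, and $\nabla\log q_s$, $\Phi_{s\to r}$ and $\Pi_sf:=\mathbb E[f(X)\mid Y_s=\cdot\,]$ are tame.*

*Proof.* Let $L$ bound $\|H_s\|_{\rm op}$. Integrating

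$$q(x+z)\ge q(x)\exp\big(\langle\nabla\log q(x),z\rangle-L|z|^2/2\big)$$

over $z$ shows that $q$ is bounded. Hence $qf$ is tame, and $q_s\Pi_sf=(qf)*\mathcal N(0,sI)$ is a smooth solution of the heat equation on $[0,S]\times\mathbb R^d$.

The logarithmic moment generating function of $X$ given $Y_s=y$ is

$$\xi\mapsto\langle\xi,y\rangle+\tfrac s2|\xi|^2+\log q_s(y+s\xi)-\log q_s(y).$$

Its gradient at zero is $O(1+|y|)$, and its Hessian is at most $(S+LS^2)I$. The posterior is thus uniformly sub-Gaussian about a mean of linear growth. So $\Pi_sf$ has polynomial growth, uniformly in $s$. The identities

$$\nabla\log q_s=\Pi_s\nabla\log q,\qquad \partial_j\Pi_sf=\Pi_s(\partial_jf+f\,\partial_j\log q)-\Pi_sf\;\Pi_s\partial_j\log q$$

extend this to all spatial derivatives by induction. The heat equation extends it to time derivatives. Finally, the field in (5) is tame and has a bounded gradient. Grönwall's inequality, applied successively to the derivatives of its flow, shows that the flow is tame. ∎

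Since $q_s$ has all moments, we may differentiate expectations of tame functions and integrate them by parts. Define the derivative along the flow and the Langevin operator, both acting componentwise:

$$\mathcal D=\partial_s-\tfrac12\nabla\log q_s\cdot\nabla,\qquad \mathcal L=\Delta+\nabla\log q_s\cdot\nabla.$$

They satisfy

$$
\frac d{ds}\mathbb E_s[f_s]=\mathbb E_s[\mathcal Df_s],\qquad \mathbb E_s[f\,\mathcal Lg]=-\mathbb E_s\langle\nabla f,\nabla g\rangle. \tag{15}
$$

The next two evolution equations belong to the standard calculus of the heat flow (Klartag & Putterman, 2023; Klartag & Ordentlich, 2024; Wibisono, 2025). Both $q_s$ and $q_sM_s$ solve $\partial_su=\frac12\Delta u$, so

$$\partial_sM_s=\tfrac12\Delta M_s+(\nabla M_s)\nabla\log q_s.$$

For a positive solution $u$, we have $\partial_s\nabla\log u=\frac12\Delta\nabla\log u+(\nabla^2\log u)\nabla\log u$. Subtracting this identity for $q_s$ from the one for $p_s$ gives

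$$\partial_sG_s=\tfrac12\Delta G_s+(\nabla G_s)\nabla\log q_s-K_sG_s.$$

Therefore

$$
\mathcal DM_s=\tfrac12\mathcal LM_s,\qquad \mathcal DG_s=\tfrac12\mathcal LG_s-K_sG_s. \tag{16}
$$

Fix $r$. The field $G_r\circ\Phi_{s\to r}$ is constant along trajectories, so (15) and (16) give

$$
\frac d{ds}\mathbb E_s\langle M_s,G_r\circ\Phi_{s\to r}\rangle=-\tfrac12\mathbb E_s\big\langle\nabla M_s,\nabla(G_r\circ\Phi_{s\to r})\big\rangle.
$$

At $s=0$, the expectation on the left is $\mathbb E_q\langle G_0,G_r\circ\Phi_{0\to r}\rangle$, the integrand of $R_{\rm PFD}$. At $s=r$, it is $\mathbb E_r\langle M_r,G_r\rangle=\mathbb E\langle G_0(X),G_r(Y_r)\rangle$, the integrand of $R_{\rm VSD}$. Integrating over $s\in[0,r]$ and then against $\omega(r)\,dr$ proves the first line of (9). Fubini's theorem gives the second. ∎

## B Proof of Proposition 2

By (8), and because the field in (5) has gradient $\frac12H_s$,

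$$
\mathcal DV_s=-\omega G_s,\qquad \mathcal D\nabla V_s=-\omega\nabla G_s-\tfrac12(\nabla V_s)H_s. \tag{17}
$$

Hence $\mathcal DZ_s=\frac12\Lambda_sZ_s-\frac12Z_sH_s-\omega A_s^{1/2}\nabla G_s$. Using $(1/\omega)'=h/\omega$, we obtain

$$
\frac d{ds}\frac{\mathbb E_s\|Z_s\|_F^2}{4\omega}
=\frac{\mathbb E_s\big[h\|Z_s\|_F^2+\langle\Lambda_sZ_s,Z_s\rangle-\langle Z_sH_s,Z_s\rangle\big]}{4\omega}
-\frac12\mathbb E_s\langle A_s^{1/2}\nabla G_s,Z_s\rangle. \tag{18}
$$

Since $\omega$ is nonincreasing, (8) and Lemma 1 give $\mathbb E_s\|Z_s\|_F^2=O(\omega(s)^2(S-s)^2)$. Thus the right side of (18) is $O(1+|\omega'|)$, which is integrable, and the boundary term at $S$ vanishes. At the other endpoint, $Z_0=\nabla v_{\rm PFD}$. By (10),

$$\langle\nabla M_s,\nabla V_s\rangle=\langle A_s^{1/2}\nabla G_s,Z_s\rangle+\langle\nabla N_s,Z_s\rangle.$$

Integrating (18) and substituting into (9) proves (11).

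Next, (16) gives

$$\mathcal DN_s=\tfrac12\mathcal LN_s-\tfrac12\Lambda_sN_s+A_s^{1/2}(K_s-\Lambda_s)G_s,\qquad N_0=0.$$

As $\Lambda_s\succeq0$, (15) implies

$$
\frac d{ds}\mathbb E_s|N_s|^2+\mathbb E_s\|\nabla N_s\|_F^2\le2\,\mathbb E_s\big\langle N_s,A_s^{1/2}(K_s-\Lambda_s)G_s\big\rangle. \tag{19}
$$

For a Gaussian target with precision matrix $\Lambda$, we have $K_s=\Lambda_s$. Then (19) forces $N_s\equiv0$, that is, $M_s=A_sG_s$. This last conclusion does not involve the weight. ∎

## C Proof of Theorem 3

We first carry (T) and (E) along the heat flow. If a probability density $e^{-\Psi}$ satisfies $0\prec B_1\preceq\nabla^2\Psi\preceq B_2$ for constant matrices $B_1,B_2$, then its covariance lies between $B_2^{-1}$ and $B_1^{-1}$. These bounds are the Cramér–Rao inequality and the inequality of Brascamp & Lieb (1976); Chewi & Pooladian (2023) pair them in the same way. Part (ii) below is a counterpart, in the opposite direction, of the bound of Brigati & Pedrotti (2024, Theorem 1.3) for log-Lipschitz perturbations.

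**Lemma 2.** *(i) Let $p$ be any smooth positive density with $\|\nabla^2\log p+\Lambda\|_{\rm op}\le\delta$. If $\delta s\le1/2$, then $\|A_s(K_s-\Lambda_s)A_s\|_{\rm op}\le2\delta$.*

*(ii) If $q$ is regular and satisfies (E), then*

$$H_s\preceq\Big(\frac{\lambda}{1+\lambda s}+b+\frac\ell{\sqrt s}\Big)I.$$

*Proof.* (i) For $s>0$, the potential of the posterior under $p$ has a Hessian between $(A_s-\delta sI)/s$ and $(A_s+\delta sI)/s$. Its covariance $\Sigma$ therefore satisfies

$$(A_s+\delta sI)^{-1}\preceq\Sigma/s\preceq(A_s-\delta sI)^{-1}.$$

By (6) applied to $p$, we have $K_s-\Lambda_s=(A_s^{-1}-\Sigma/s)/s$. Hence

$$-\delta A_s(A_s-\delta sI)^{-1}\preceq A_s(K_s-\Lambda_s)A_s\preceq\delta A_s(A_s+\delta sI)^{-1}.$$

The claim follows from $A_s\succeq I$ and $\delta s\le1/2$.

(ii) Put $\beta=\lambda+b$, and fix $y$ and a unit vector $\nu$. Condition the posterior under $q$ further on the coordinates orthogonal to $\nu$. The remaining coordinate $\xi$ has a density proportional to $e^{-\Psi-\psi}$, where $\Psi''\le\beta+1/s$ and $|\psi'|\le\ell$ along the line. This density has Gaussian tails because $q$ is bounded. If its variance is $\sigma^2$, integration by parts gives

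$$1=\operatorname{Cov}(\xi,\Psi'(\xi))+\operatorname{Cov}(\xi,\psi'(\xi))\le(\beta+1/s)\sigma^2+\ell\sigma.$$

Here we wrote the first covariance as $\frac12\mathbb E[(\xi-\tilde\xi)(\Psi'(\xi)-\Psi'(\tilde\xi))]$ for an independent copy $\tilde\xi$. It follows that

$$\frac{\sigma^2}s\ge\frac{1-\ell\sqrt s}{1+\beta s}.$$

Indeed, this is immediate if $\sigma^2\ge s$, and otherwise $\ell\sigma\le\ell\sqrt s$. By the law of total variance, the same lower bound holds for $\operatorname{Var}(\langle\nu,X\rangle\mid Y_s=y)/s$. Now (6) yields

$$\nu^\top H_s(y)\nu\le\frac{\beta+\ell/\sqrt s}{1+\beta s}\le\frac\lambda{1+\lambda s}+b+\frac\ell{\sqrt s}.\qquad∎$$

To prove the theorem, set

$$n(s)^2=\mathbb E_s|N_s|^2,\qquad g(s)^2=\mathbb E_s|A_s^{1/2}G_s|^2,\qquad \mathcal I=\int_0^S\omega g^2\,ds.$$

Since $A_s\succeq I$, Lemma 2(i) gives $\|A_s^{1/2}(K_s-\Lambda_s)A_s^{-1/2}\|_{\rm op}\le2\delta$. Thus (19) becomes

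$$
(n^2)'+\mathbb E_s\|\nabla N_s\|_F^2\le4\delta\,ng,\qquad n(0)=0. \tag{20}
$$

Differentiating $(n^2+\varepsilon)^{1/2}$ and letting $\varepsilon\downarrow0$ gives $n(s)\le2\delta\int_0^sg$. Put $\Gamma(s)=\int_0^s\sqrt\omega\,g$. As $\omega$ is nonincreasing, $\sqrt\omega\,n\le2\delta\Gamma$. By the Cauchy–Schwarz inequality,

$$
\int_0^S\omega\,ng\,ds\le2\delta\int_0^S\Gamma\,\Gamma'\,ds=\delta\,\Gamma(S)^2\le\delta S\,\mathcal I. \tag{21}
$$

Proposition 1 and (10) now give

$$
R_{\rm VSD}=\mathcal I+\int_0^S\omega\,\mathbb E_s\langle N_s,A_s^{1/2}G_s\rangle\,ds\ge(1-\delta S)\,\mathcal I\ge\tfrac12\mathcal I. \tag{22}
$$

This proves the last statement of the theorem.

Multiply (20) by $\omega$ and integrate. Since

$$\int_0^S\omega\,(n^2)'\,ds=\omega(S)n(S)^2-\int_0^S\omega'n^2\,ds\ge0,$$

(21) and (22) imply

$$
\int_0^S\omega\,\mathbb E_s\|\nabla N_s\|_F^2\,ds\le4\delta^2S\,\mathcal I\le8\delta^2S\,R_{\rm VSD}. \tag{23}
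$$

We have $\Lambda_s\succeq\frac\lambda{1+\lambda s}I$. By Lemma 2(ii) and (W), the bracket in (11) is therefore at least $\kappa\|Z_s\|_F^2$. If $\delta=0$, then $N_s\equiv0$, and the result follows for any $\kappa\ge0$. Otherwise we use

$$\frac\kappa{4\omega}\|Z_s\|_F^2+\frac12\langle\nabla N_s,Z_s\rangle\ge-\frac\omega{4\kappa}\|\nabla N_s\|_F^2.$$

By (23), the last two terms of (11) sum to at least $-2\delta^2S\,R_{\rm VSD}/\kappa$, which is (12). ∎

## D Proof of Theorem 5

Put $a_s=1+s/\rho^2$. By Appendix B, $M_s=a_sG_s$. Also, $\nabla G_s=H_s-(\dot a_s/a_s)I$.

Fix a starting point $x$, and choose an orthonormal basis that diagonalizes every $H_s(x_s)$. By (5), $J_s$ is diagonal with positive entries. Write one of them as $\sqrt{a_s}\,j_s$. The corresponding entry of $\nabla G_s(x_s)$ is $2\dot j_s/j_s$. Since

$$\nabla(G_r\circ\Phi_{s\to r})(x_s)=\nabla G_r(x_r)J_rJ_s^{-1},$$

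the first line of (9) is the expectation over $x\sim q$ of a sum of $d$ terms of the form

$$
2\iint_{0<s<r<S}\sqrt{a_s}\;\omega(r)\sqrt{a_r}\;\frac{\dot j_s\,\dot j_r}{j_s^2}\,ds\,dr. \tag{24}
$$

For any $0\le\alpha<\beta\le S$,

$$
\iint_{\alpha<s<r<\beta}\frac{\dot j_s\,\dot j_r}{j_s^2}\,ds\,dr
=\int_\alpha^\beta\Big(\frac1{j_\alpha}-\frac1{j_r}\Big)\dot j_r\,dr
=\frac{j_\beta}{j_\alpha}-1-\log\frac{j_\beta}{j_\alpha}\ge0. \tag{25}
$$

The function $\sqrt{a_s}$ is increasing, so it is a positive mixture of the indicators $\mathbf 1\{s>\alpha\}$. The function $\omega(r)\sqrt{a_r}$ is nonincreasing, so almost everywhere it is a positive mixture of the indicators $\mathbf 1\{r<\beta\}$. The integral (24) converges absolutely. By Fubini's theorem it is a positive mixture of the quantities (25), and hence is nonnegative.

The mixing measure for $\alpha$ has a positive density on $(0,S)$, and the one for $\beta$ gives positive mass to $(0,S]$. If (24) vanishes, there is thus a $\beta>0$ with $j_\alpha=j_\beta$ for almost every $\alpha<\beta$, so $\dot j_0=0$. Equality of the rates therefore forces $\nabla G_0\equiv0$, which means that $q$ is a translate of $p$. Conversely, for a translate every $G_s$ is constant, and the two velocities agree.

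For the standard weight, the condition is that $(\eta-t)\sqrt{\rho^2+t^2}$ be nonincreasing on $[0,\eta]$. This is equivalent to $\eta t-2t^2\le\rho^2$ on that interval, that is, to $\eta^2\le8\rho^2$. ∎

## E Proof of Proposition 6

Choose orthonormal coordinates in which the precision matrix of the target is diagonal, and fix a coordinate $i$ with eigenvalue $\lambda_i$. Let $m_s$ and $u_s$ be the $i$-th components of $M_s$ and $V_s$. Set

$$\tilde\omega(s)=\frac{\omega(s)}{1+\lambda_is},\qquad \Omega(s)=\int_0^s\tilde\omega,\qquad Q=2\int_0^S\Omega\,\tilde\omega\,\mathbb E_s[m_s^2]\,ds.$$

Since $M_s=A_sG_s$, the $i$-th component of $\omega G_s$ is $\tilde\omega m_s$. We show that $Q$ lies between the two mean squared velocities in this coordinate.

For VSD, the component is $\mathbb E[\int_0^S\tilde\omega\,m_s(Y_s)\,ds\mid X]$. The Markov property gives $\mathbb E[m_s(Y_s)\mid Y_r]=m_r(Y_r)$ for $s\le r$. By Jensen's inequality,

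$$\mathbb E_q[(v_{\rm VSD})_i^2]\le\mathbb E\Big[\Big(\int_0^S\tilde\omega\,m_s(Y_s)\,ds\Big)^2\Big]=Q.$$

For PFD, (15)–(17) give

$$\frac d{ds}\mathbb E_s\big[\Omega m_su_s+\tfrac12u_s^2\big]=-\Omega\tilde\omega\,\mathbb E_s[m_s^2]-\tfrac12\Omega\,\mathbb E_s\langle\nabla m_s,\nabla u_s\rangle.$$

Integrating, with $\Omega(0)=0$ and $u_S=0$, we obtain

$$
\mathbb E_q[(v_{\rm PFD})_i^2]=Q+\int_0^S\Omega\,\mathbb E_s\langle\nabla m_s,\nabla u_s\rangle\,ds. \tag{26}
$$

Let $F(s)=s\,\mathbb E_s|\nabla u_s|^2$. From (17) and $sH_s\preceq I$,

$$F'=\mathbb E_s\langle\nabla u_s,(I-sH_s)\nabla u_s\rangle-2s\tilde\omega\,\mathbb E_s\langle\nabla m_s,\nabla u_s\rangle\ge-2s\tilde\omega\,\mathbb E_s\langle\nabla m_s,\nabla u_s\rangle.$$

The integral in (26) is thus at least $-\frac12\int_0^S\theta F'\,ds$, where

$$\theta(s)=\frac{\Omega(s)}{s\,\tilde\omega(s)}=\int_0^1\frac{\tilde\omega(zs)}{\tilde\omega(s)}\,dz.$$

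The function $\theta$ is nondecreasing, because

$$-\frac{s\,\tilde\omega'(s)}{\tilde\omega(s)}=\frac{\sqrt s}{2(\eta-\sqrt s)}+\frac{\lambda_is}{1+\lambda_is}$$

is increasing. The product $\theta F=\Omega\,\mathbb E_s|\nabla u_s|^2/\tilde\omega$ vanishes at $0$, and it vanishes at $S$ as in Appendix B. Hence $-\int\theta F'=\int\theta'F\ge0$, and $\mathbb E_q[(v_{\rm PFD})_i^2]\ge Q$.

Summing over $i$ proves the inequality. If $v_{\rm PFD}\equiv0$, then $Q=0$ in every coordinate. By continuity $G_0=M_0\equiv0$, so $q=p$. ∎

## F Proof of Theorem 7

Fix the target and the weight. For an ensemble $q$, define $P[q]=\nabla v_{\rm PFD}+2\omega(0)I$. We have $\nabla v_{\rm PFD}(x)=\int_0^S\omega\,(H_s-K_s)(x_s)J_s\,ds$. Using (5) and integrating by parts gives

$$
P[q](x)=2\omega(S)J_S-\int_0^S\big(2\omega'(s)I+\omega(s)K_s(x_s)\big)J_s\,ds. \tag{27}
$$

**Lemma 3 (Adding one layer).** *Let $q$ be regular, let $\nu$ be a unit vector, and let $\chi\in C_c^\infty(\mathbb R^d)$ take values in $[0,1]$. Let $f\ge-1/2$ be a real trigonometric polynomial with mean zero and mean square $\overline{f^2}$. Define*

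$$F^\varepsilon(x)=1+\chi(x)f(\langle\nu,x\rangle/\varepsilon),\qquad q^\varepsilon=qF^\varepsilon/z_\varepsilon,$$

*where $z_\varepsilon$ normalizes the density. Then $q^\varepsilon$ is regular. As $\varepsilon\to0$,*

$$
P[q^\varepsilon]=P[q]\big(I+(F^\varepsilon-1)\nu\nu^\top\big)+o(1)\quad\text{locally uniformly}, \tag{28}
$$

$$
R_{\rm PFD}[q^\varepsilon]\to R_{\rm PFD}[q]+\overline{f^2}\;\mathbb E_q\big[\chi^2\,\nu^\top P[q]\,\nu\big]. \tag{29}
$$

*Proof.* A superscript $\varepsilon$ marks objects associated with $q^\varepsilon$, and $v$ denotes the PFD velocity. Implicit constants do not depend on $\varepsilon$. Set

$$u_s=\log(z_\varepsilon q^\varepsilon_s/q_s)=\log\Pi_sF^\varepsilon.$$

*Step 1: global bounds.* Since $1/2\le F^\varepsilon=O(1)$, the posterior under $q^\varepsilon$ is at most a constant times the posterior under $q$. By (6), the latter has covariance $O(s)$. The new posterior therefore has second moment $O(s)$ about the old posterior mean. Applying (6) again gives, on all of $\mathbb R^d$,

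$$\nabla u_s=O(s^{-1/2}),\qquad H^\varepsilon_s=O(1/s).$$

For fixed $\varepsilon$, the Hessian of $\log q^\varepsilon$ is bounded. Lemma 2(i), applied to $q^\varepsilon$ with $\Lambda=0$, then bounds $H_s^\varepsilon$ near $s=0$. Tameness and the moment condition are inherited from $q$, so $q^\varepsilon$ is regular.

By Grönwall's inequality and (1),

$$
|x^\varepsilon_s|+|v^\varepsilon(x)|=O(1+|x|). \tag{30}
$$

Now restrict $x$ to a compact set. All the trajectories $x_s$ and $x_s^\varepsilon$ then stay in a fixed ball $B$.

*Step 2: the layer decays quickly.* Write $f(\theta)=\sum_{k\ne0}f_ke^{ik\theta}$, a finite sum, and $q\chi(y)=\int\phi(\zeta)e^{i\langle\zeta,y\rangle}d\zeta$, with $\phi$ a Schwartz function. Then

$$e^{u_s(y)}=1+\sum_{k\ne0}c_k(s,y)\,e^{ik\langle\nu,y\rangle/\varepsilon},\qquad
c_k(s,y)=\frac{f_k}{q_s(y)}\int\phi(\zeta)\,e^{i\langle\zeta,y\rangle-s|\zeta+k\nu/\varepsilon|^2/2}\,d\zeta.$$

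Splitting the integral at $|\zeta|=1/(2\varepsilon)$ shows that

$$\|c_k(s,\cdot)\|_{C^2(B)}=O(\gamma_s),\qquad \gamma_s:=e^{-s/(8\varepsilon^2)}+\varepsilon^3.$$

Also, $e^{u_s}\ge1/2$, and only derivatives in the direction $\nu$ produce a factor $1/\varepsilon$. With $\alpha_s=\nu^\top\nabla^2u_s\,\nu$, we therefore have on $B$

$$
u_s=O(\gamma_s),\quad \nabla u_s=O(\gamma_s/\varepsilon),\quad \alpha_s=O(\gamma_s/\varepsilon^2),\quad \nabla^2u_s=\alpha_s\nu\nu^\top+O(\gamma_s/\varepsilon). \tag{31}
$$

Put $s_0=\varepsilon$. Then $\int_0^S\gamma_s\,ds=O(\varepsilon^2)$ and $\int_{s_0}^S\gamma_s\,ds=O(\varepsilon^3)$.

*Step 3: the flow and its Jacobian.* By (31) and Grönwall's inequality, $x_s^\varepsilon=x_s+O(\varepsilon)$. Consequently,

$$v^\varepsilon(x)=\int_0^S\omega\,(G_s-\nabla u_s)(x^\varepsilon_s)\,ds=v(x)+O(\varepsilon).$$

The Jacobian solves $\dot J^\varepsilon_s=\frac12(H_s-\nabla^2u_s)(x^\varepsilon_s)J^\varepsilon_s$. Its coefficient is bounded in $L^1(0,S)$, so $J_s^\varepsilon=O(1)$. In $L^1(0,s_0)$, the coefficient is within $O(\varepsilon)$ of $-\frac12\alpha_s(x_s^\varepsilon)\nu\nu^\top$. In $L^1(s_0,S)$, it is within $O(\varepsilon)$ of $\frac12H_s(x_s)$. Since $J_{s_0}=I+O(\varepsilon)$, Grönwall's inequality gives

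$$J^\varepsilon_{s_0}=I+(\beta-1)\nu\nu^\top+O(\varepsilon),\qquad J_s^\varepsilon=J_sJ^\varepsilon_{s_0}+O(\varepsilon)\quad(s\ge s_0),$$

where $\beta=\exp(-\frac12\int_0^{s_0}\alpha_s(x^\varepsilon_s)\,ds)=O(1)$. The change-of-variables formula identifies $\beta$:

$$\beta+O(\varepsilon)=\det J^\varepsilon_{s_0}=\frac{q^\varepsilon(x)}{q^\varepsilon_{s_0}(x^\varepsilon_{s_0})}=\frac{q(x)F^\varepsilon(x)}{(q_{s_0}e^{u_{s_0}})(x^\varepsilon_{s_0})}=F^\varepsilon(x)+O(\varepsilon).$$

Substitute these estimates into (27). The interval $[0,s_0]$ contributes $o(1)$ because $\omega'$ is integrable. This proves (28).

*Step 4: the rate.* Write $z_\varepsilon q^\varepsilon=q+q(F^\varepsilon-1)$ in

$$R_{\rm PFD}[q^\varepsilon]=\int\langle q^\varepsilon\nabla\log p-\nabla q^\varepsilon,v^\varepsilon\rangle\,dx.$$

Integrating the compactly supported part by parts gives

$$z_\varepsilon R_{\rm PFD}[q^\varepsilon]=\mathbb E_q\langle G_0,v^\varepsilon\rangle+\mathbb E_q\big[(F^\varepsilon-1)\big(\langle\nabla\log p,v^\varepsilon\rangle+\operatorname{div}v^\varepsilon\big)\big].$$

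The first term tends to $R_{\rm PFD}[q]$ by Step 3, (30) and dominated convergence. On the support of $\chi$, taking the trace in (28) gives

$$\operatorname{div}v^\varepsilon=\operatorname{div}v+(F^\varepsilon-1)\,\nu^\top P[q]\,\nu+o(1).$$

By the Riemann–Lebesgue lemma, $F^\varepsilon-1\to0$ and $(F^\varepsilon-1)^2\to\overline{f^2}\chi^2$ when tested against integrable functions. In particular $z_\varepsilon\to1$, and (29) follows. ∎

We now add three layers. Translate so that the given ball is centered at the origin, and take every cutoff to be supported in it. The polynomials

$$f_{(m)}(\theta)=\sum_{k=1}^{m-1}\Big(1-\frac km\Big)\cos k\theta$$

satisfy $f_{(m)}\ge-1/2$, because $1+2f_{(m)}$ is the Fejér kernel. Moreover, $f_{(m)}(0)=(m-1)/2$, and their mean squares tend to infinity with $m$.

Start from $q=p$, for which $v_{\rm PFD}=0$ and $P[p]=2\omega(0)I$. Apply Lemma 3 twice with $f=f_{(17)}$ and $\chi(0)=1$, so that $F^\varepsilon(0)=9$. Working in the first two coordinates, use the direction $(1,0)$ for the first layer and $(1,1)/\sqrt2$ for the second. Choose the first scale small, and then the second. By (28), we obtain a regular ensemble $\bar q$ for which the leading $2\times2$ block of $P[\bar q](0)/(2\omega(0))$ is as close as we wish to

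$$\begin{pmatrix}9&0\\0&1\end{pmatrix}\begin{pmatrix}5&4\\4&5\end{pmatrix}=\begin{pmatrix}45&36\\4&5\end{pmatrix}.$$

At $\nu=(1,-3)/\sqrt{10}$, the quadratic form of this matrix equals $-3$. We can thus fix $\bar q$ so that $\nu^\top P[\bar q]\,\nu<0$ in a neighborhood of the origin.

Choose a nonzero cutoff $\chi$ supported in that neighborhood, and apply Lemma 3 to $\bar q$ with this $\nu$ and $f=f_{(m)}$. For large $m$, the limit in (29) is below $-T$. A sufficiently small $\varepsilon$ then gives the required ensemble. ∎

## G Proof of Proposition 8

For small $\delta$, both densities are regular by Lemma 2(i). Their score difference is $G_0(x)=1+(1-a)\delta\cos x$. Both couplings have marginal $q_s$, so $\mathbb E_q[v_{\rm PFD}-v_{\rm VSD}]=0$. Hence

$$
R_{\rm PFD}-R_{\rm VSD}=(1-a)\,\delta\;\mathbb E\big[\cos X\,(v_{\rm PFD}-v_{\rm VSD})(X)\big],\qquad X\sim q. \tag{32}
$$

Put $\vartheta_s=s/(1+s)$. At $\delta=0$, the posteriors under $p$ and $q$ are Gaussian with variance $\vartheta_s$. Their means are $y/(1+s)+\vartheta_s$ and $y/(1+s)$, respectively. Up to normalization, the perturbations multiply $p_s$ and $q_s$ by the corresponding posterior expectations of $e^{\delta\sin X}$ and $e^{a\delta\sin X}$. Differentiating the logarithms of these expectations gives, uniformly in $(s,y)$,

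$$G_s(y)=\frac1{1+s}+\frac{\delta\,e^{-\vartheta_s/2}}{1+s}\Big[\cos\Big(\frac y{1+s}+\vartheta_s\Big)-a\cos\frac y{1+s}\Big]+O(\delta^2).$$

The same computation gives $(\log q_s)'(y)=-y/(1+s)+O(\delta)$. Therefore $\Phi_{0\to s}(x)=\sqrt{1+s}\,x+O(\delta)$ uniformly. Also, $q$ is $1+O(\delta)$ times the standard Gaussian density.

The constant term of $G_s$ cancels in (32). Up to an error $O(\delta^3)$, we may thus take $X$ to be standard Gaussian, and evaluate the bracket at $y=\sqrt{1+s}\,X$ for PFD and at $y=X+W_s$ for VSD. In both cases $\xi=y/(1+s)$ is centered, is jointly Gaussian with $X$, and has variance $1-\vartheta_s$. Its covariance with $X$ is $(1+s)^{-1/2}$ for PFD and $(1+s)^{-1}$ for VSD. For any angle $\varphi$,

$$\mathbb E[\cos X\cos(\xi+\varphi)]=e^{-1+\vartheta_s/2}\cos\varphi\,\cosh\operatorname{Cov}(X,\xi).$$

It follows that

$$R_{\rm PFD}-R_{\rm VSD}=\delta^2(1-a)\int_0^Sk(s)\,(\cos\vartheta_s-a)\,ds+O(\delta^3),$$

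where

$$k(s)=\frac{\omega(s)}{e\,(1+s)}\Big[\cosh\frac1{\sqrt{1+s}}-\cosh\frac1{1+s}\Big]>0.$$

Let $\bar c\in(0,1)$ be the average of $\cos\vartheta_s$ with weight $k$, and choose $a=(1+\bar c)/2$. The coefficient of $\delta^2$ is then $-\frac14(1-\bar c)^2\int_0^Sk\,ds<0$. Finally, $R_{\rm VSD}\to\int_0^S\omega(s)/(1+s)\,ds>0$ as $\delta\to0$, which proves the claim. ∎
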